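\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtcolorbox{parameterbox}{colback=white,colframe=black,colbacktitle=black!5,
coltitle=black,fonttitle=\bfseries,title={Choice of parameters.},boxrule=0.5pt,arc=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{protocol}[theorem]{Protocol}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Fprod}{F_{\mathrm{prod}}}
\newcommand{\vep}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
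\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}

\title{List decoding and proper learning of product states\\ at inverse-polynomial fidelity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the product states that have fidelity at least $a$ with an unknown $n$-qudit state, where $a$ may be as small as $1/\poly(n)$. Finding the closest product state is $\mathsf{NP}$-hard in this range, and known learners take time exponential in $1/a$. We give an algorithm that runs in time $\poly(n,d,1/a)$ and outputs at most $2/a$ product states, such that every product state of fidelity at least $a$ is within total single-qudit infidelity $O(\log(1/a))$ of one of them. The list size and the radius are optimal up to constant factors. As a consequence, agnostic learning to accuracy $\vep$ takes time $\poly(n,d,1/\vep)$ once $O(\log(1/\vep))$ qudits are allowed to be in error.

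We then use the list to find product states of large fidelity, with no errors allowed. We reach fidelity $a^{O(\log(1/a))}$ in polynomial time, and fidelity $a^{O(1/\gamma)}$ in time $2^{\widetilde O(a^{-\gamma})}\poly(n,d)$ for every $\gamma\in(0,1]$. The main new tool is a random walk through Schmidt decompositions, along which the fourth power of the overlap with any product state grows in expectation whenever the walk misidentifies one of its factors.
\end{abstract}

\section{Introduction}
A mean-field description replaces a state $\rho$ on $(\C^d)^{\otimes n}$ by a pure product state $\ket u=\ket{u_1}\otimes\cdots\otimes\ket{u_n}$. The quality of the best such description is the product fidelity
\begin{equation}
\Fprod(\rho):=\max_{u\text{ product}}\ev u\rho ,
\end{equation}
whose negative logarithm is, for pure states, a standard form of the geometric measure of entanglement~\cite{WG03}.

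Bakshi et al.~\cite{BBK} showed how to find, from copies of an $n$-qubit state, a product state of fidelity $\Fprod(\rho)-\vep$ in time $n^{\poly(1/\vep)}$. Bao, Helsen and Nguyen~\cite{BHN} lowered the time to $2^{\widetilde O(\vep^{-8})}\poly(n,d)$. An additive guarantee is informative only if $\vep<\Fprod(\rho)$, so even the faster learner needs at least inverse-polylogarithmic fidelity to say anything in polynomial time. But fidelity falls exponentially with the number of defects. A state with $\log_2n$ Bell pairs among $n$ otherwise unentangled qubits has a mean-field description that is correct almost everywhere, and its product fidelity is $1/n$. At such accuracies the closest product state problem is $\mathsf{NP}$-hard~\cite{BBK}.

Two relaxations are customary when the best correlation is small. One is \emph{list decoding}, as in the Goldreich--Levin theorem~\cite{GL89}: locate all hypotheses that correlate with the input. The other is \emph{weak agnostic learning}: find one hypothesis whose correlation is bounded below in terms of the optimum alone. Both have been studied for stabilizer states~\cite{CGYZ,AD25}, and weak learners are the input to the general tomography framework of~\cite{AD26}. For product states, the earlier algorithms we know of with polynomial dependence on the accuracy either assume $\Fprod(\rho)>5/6$ or output a matrix product state~\cite{BBK}. If each factor comes from a finite, well-separated set, quasi-polynomial time is known to suffice~\cite{BBK,CGYZ}. We treat the full continuous family at arbitrary fidelity.

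To state the problems, define the distance between two product states by
\begin{equation}
\dist(u,v):=\sum_{i=1}^n\bigl(1-|\ip{u_i}{v_i}|^2\bigr).
\end{equation}
On computational basis states this is the Hamming distance.

\begin{center}
\fbox{\begin{minipage}{0.96\linewidth}
The input consists of $a\in(0,1/2]$ and copies of an arbitrary state $\rho$ on $(\C^d)^{\otimes n}$, with $d\ge2$.

\medskip\noindent
\textbf{Problem 1 (List decoding with radius $r$).} Output a list $\mathcal L$ of product states such that each product state $u$ with $\ev u\rho\ge a$ has $\dist(u,v)\le r$ for some $v\in\mathcal L$.

\medskip\noindent
\textbf{Problem 2 (Weak agnostic learning with fidelity $b$).} Under the promise $\Fprod(\rho)\ge a$, output a product state $w$ with $\ev w\rho\ge b$.
\end{minipage}}
\end{center}
Outputs are classical descriptions, and $\delta\in(0,1/2)$ is a failure probability. Running times count copies, gates and classical operations. All our algorithms measure one copy at a time.

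\subsection{Results}
\paragraph{List Decoding} Our first result is a Goldreich--Levin theorem for product states.

\begin{theorem}[Polynomial-time list decoder]\label{thm:list}
There is a quantum algorithm that runs in time $\poly(n,d,1/a,\log(1/\delta))$ and, with probability at least $1-\delta$, solves Problem 1 with $|\mathcal L|\le2/a$ and $r=O(\log(1/a))$.
\end{theorem}

Neither parameter depends on $n$ or $d$, and both are optimal up to constants (Remark~\ref{rem:opt}). For comparison, the cover constructed in~\cite{BBK} has radius polynomial in $1/a$ and takes time $n^{\poly(1/a)}$.

Given a product state $v$, we can test on each qudit whether it is in the state $\ket{v_i}$. Let $P_{v,R}$ be the projector onto the outcomes in which at most $R$ tests fail, so that $P_{v,0}=\proj v$.

\begin{theorem}[Fully polynomial learning with few errors]\label{thm:errors}
For $\vep\in(0,1/2]$ there are $R=O(\log(1/\vep))$ and a quantum algorithm that runs in time $\poly(n,d,1/\vep,\log(1/\delta))$ and, with probability at least $1-\delta$, outputs a product state $v$ with
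\[
\Tr(P_{v,R}\,\rho)\ge\Fprod(\rho)-\vep .
\]
\end{theorem}

The same statement with $R=0$ would imply $\mathsf{NP}\subseteq\mathsf{BQP}$~\cite[Theorem 1.2]{BBK}. The exponential cost of the learners in~\cite{BBK,BHN} is thus needed only to remove the last $O(\log(1/\vep))$ errors.

Theorem~\ref{thm:list} also applies to list-decodable mean estimation~\cite{CSV17}, where only an $\alpha$ fraction of the data is genuine. From quantum samples, it recovers the mean of a product distribution on $\{0,1\}^n$ to error $O(\sqrt{\log(1/\alpha)})$ in polynomial time (Corollary~\ref{cor:mean}). From classical samples, the algorithms of~\cite{DKS18,KSS18} need quasi-polynomial time for polylogarithmic error, and the Gaussian version has a superpolynomial statistical query lower bound~\cite{DKS18}.

\paragraph{Proper Learning} Our second result removes the errors at a price in fidelity.

\begin{theorem}[Weak agnostic learner]\label{thm:proper}
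Let $L:=\log\min\{nd,1/a\}$. Problem 2 can be solved
\begin{enumerate}[label=(\roman*)]
\item with $b=a^{O(L)}$, in time $\poly(n,d,1/a)$, with probability at least $9/10$;
\item for every integer $k\ge2$, with $b=a^{O(1+L/\log k)}$, in time $(1/a)^{O(k+L)}\poly(n,d,\log(1/\delta))$, with probability at least $1-\delta$.
\end{enumerate}
In particular, for every $\gamma\in(0,1]$, fidelity $a^{O(1/\gamma)}$ is achieved in time $2^{\widetilde O(a^{-\gamma})}\poly(n,d,\log(1/\delta))$.
\end{theorem}

The last statement follows by taking $k=\lceil a^{-\gamma}\rceil$. It says that the exponent $8$ of~\cite{BHN} can be made arbitrarily small if one accepts a constant-factor loss in $\log(1/\Fprod)$. We do not obtain fidelity $a^{O(1)}$ in polynomial time, and whether this is possible remains open. We do obtain it after discarding $n/100+O(\log(1/a))$ of the qudits (Corollary~\ref{cor:discard}).

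\subsection{Technical Overview}
\paragraph{The Schmidt Walk.} Suppose we have a classical description of a pure state $\phi$ that overlaps with an unknown product state $u$. We visit the qudits in order, guess that $u_j$ is the top eigenvector of the current marginal, and then remove qudit $j$ by a simulated measurement. We want wrong guesses to be accompanied by progress towards $u$.

Neither of the two obvious measurements achieves this alone. The eigenbasis of the marginal separates the branches of a GHZ state. It does not separate the terms of a superposition of many states $\bigotimes_i(\sqrt{1-s}\ket0\pm\sqrt s\ket1)$ with balanced signs. A direction unbiased to the eigenbasis has the opposite behavior. We show that a fixed random mixture of the two works for every state. The expected fourth power of the overlap with $u$ grows by a factor $1+\Omega(\eta)$ whenever the guess has infidelity $\eta$. Since overlaps are at most one, the total infidelity is $O(\log(1/a))$ with probability $\Omega(a^2)$.

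Recursion on the Schmidt decomposition of one qudit is familiar from analyses of the product test~\cite{SW22,BJW26}. A fourth-moment potential under random restrictions drives the inverse theorem for the swap norm~\cite{BKLM}. The walk and its one-step inequality are, to our knowledge, new.

\paragraph{Sequential Spectral Projection.} The walk needs marginals conditioned on a long sequence of outcomes, which cannot be reproduced efficiently on physical copies. We therefore first replace $\rho$ by polynomially many matrix product states and run the walk classically. This step is a version of the sweep in~\cite{Cra10} and~\cite[Appendix B]{BBK}, with the orthogonality estimate of~\cite{BM26}.

\paragraph{From a List to a Product State.} As in~\cite{BBK}, we expand $\rho$ in excitations around a nearby product state. Because our radius is logarithmic, only $m=O(\log(1/a))$ excitations matter. We give each excitation its own register and cut its dimension to $\poly(1/a)$ by the blockwise spectral projection of~\cite{BHN}. This takes the place of their random coloring, which leaves $\poly(1/a)$ registers. A random vector in the reduced space proves part (i) of Theorem~\ref{thm:proper}.

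For part (ii) we fix the registers one by one. If the optimal vector has large weight on the eigenvalues above $1/k$, we can guess it with probability $e^{-O(k)}$. Otherwise a random vector, with probability $e^{-O(k)}$, multiplies the \emph{normalized} product fidelity of the remaining state by $\Omega(k)$. Lucky Gaussian contractions of this kind are used in tensor decomposition~\cite{BKS15,MSS16}. Only the second case is expensive, and it can occur only $O(\log(1/a)/\log k)$ times.

\subsection{Use of AI Tools}
This paper, including its proofs, was written by an AI system. It has not been checked by a human referee.

\section{Preliminaries}
\subsection{Basic Notation}
Logarithms are natural unless marked otherwise, and implied constants are absolute. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Pi_E$ for the projector onto a subspace $E$. Product states are always pure. The definition of $\Fprod$ is used for any positive operator on a tensor product, normalized or not, and a scalar is its own product fidelity. Since $2\dist(u,v)$ is the sum of the squared Frobenius distances between $\proj{u_i}$ and $\proj{v_i}$, the function $\sqrt{\dist}$ obeys the triangle inequality.

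A positive operator $X$ is \emph{preparable} if a known circuit, applied to one copy of $\rho$, announces success with probability $\Tr X$ and then outputs $X/\Tr X$.

\begin{fact}\label{fact:tomo}
Let $X$ be preparable and of dimension $N$, and let $\tau\in(0,1)$. With $\poly(N,1/\tau,\log(1/\delta))$ runs of its circuit and further operations, we can find each of the following with probability at least $1-\delta$:
\begin{enumerate}[label=(\roman*)]
\item a matrix $\widehat X\ge0$ with $\Tr\widehat X\le1$ and $\|\widehat X-X\|\le\tau$;
\item a subspace $E$ with $\dim E\le2/\tau$ and $\|(I-\Pi_E)X(I-\Pi_E)\|\le\tau$.
\end{enumerate}
\end{fact}
\begin{proof}
For (i), estimate every entry by an empirical mean, counting failed runs as zero. Then project in Frobenius norm onto the convex set $\{Y\ge0:\Tr Y\le1\}$. For (ii), apply (i) with accuracy $\tau/2$ and keep the eigenvectors of $\widehat X$ with eigenvalue at least $\tau/2$.
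\end{proof}

\subsection{Hamming Balls around Product States}
Let $N_v:=\sum_i(I-\proj{v_i})$, where the $i$-th term acts on qudit $i$. Then $P_{v,R}$ is the spectral projector of $N_v$ onto $[0,R]$.

\begin{lemma}\label{lem:balls}
For product states $u,v$ and $R\ge0$:
\begin{enumerate}[label=(\roman*)]
\item $\Tr(P_{v,R}\,\rho)\ge\ev u\rho-2\sqrt{2^{-R}e^{\dist(u,v)}}$;
\item $\|P_{u,R}P_{v,R}\|\le4^Re^{-\dist(u,v)/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $p_i=|\ip{u_i}{v_i}|^2$. By Markov's inequality,
\[
\xi^2:=\|(I-P_{v,R})u\|^2\le2^{-R}\ev u{2^{N_v}}=2^{-R}\prod_i(2-p_i)\le2^{-R}e^{\dist(u,v)}.
\]
The triangle inequality gives $\|\rho^{1/2}u\|\le\sqrt{\Tr(P_{v,R}\,\rho)}+\xi$, and (i) follows because $\|\rho^{1/2}u\|\le1$.

For (ii), we have $\|P_{u,R}2^{N_u}\|\le2^R$, and likewise for $v$. It remains to bound $\|2^{-N_u}2^{-N_v}\|$. This operator is a tensor product whose $i$-th factor has norm
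\[
\tfrac14\bigl\|(I+\proj{u_i})(I+\proj{v_i})\bigr\|\le\tfrac14\bigl(1+(1+\sqrt{p_i})+\sqrt{p_i}\bigr)\le1-\tfrac14(1-p_i).\qedhere
\]
\end{proof}

\section{A Polynomial-Time List Decoder}
\subsection{Sequential Spectral Projection}
We first reduce to pure states with efficient classical descriptions. The method is known~\cite{Cra10,BBK,BM26}. We include a proof because we need a guarantee for all product states at once.

\begin{lemma}\label{lem:mps}
In time $\poly(n,d,1/a,\log(1/\delta))$ we can compute a set $\Phi$ of at most $8n/a$ unit vectors, each a matrix product state of bond dimension at most $8n/a$, such that the following holds with probability at least $1-\delta$. Every product state $u$ with $\ev u\rho\ge a$ has $|\ip u\phi|^2\ge a/8$ for some $\phi\in\Phi$.
\end{lemma}
\begin{proof}
Let $\tau=a/(4n)$ and let $\rho_{\le j}$ be the marginal on the first $j$ qudits. We build isometries $W_j:\C^{r_j}\to(\C^d)^{\otimes j}$, starting from $r_0=1$ and $W_0=1$. Apply Fact~\ref{fact:tomo}(ii) to
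\[
X_j:=(W_{j-1}\otimes I)^\dagger\rho_{\le j}(W_{j-1}\otimes I).
\]
Let $U_j$ be an isometry onto the resulting subspace, of dimension $r_j\le8n/a$, and set $W_j=(W_{j-1}\otimes I)U_j$. The operator $X_j$ is preparable in polynomial time, by applying $U_1^\dagger,\dots,U_{j-1}^\dagger$ in turn as heralded operations. Give each use of Fact~\ref{fact:tomo} failure probability $\delta/(n+1)$, and assume that all succeed.

The projectors $\Pi_j:=W_jW_j^\dagger\otimes I$ satisfy $I=\Pi_0\ge\Pi_1\ge\dots\ge\Pi_n$. For a product state $u$, the vectors $x_j:=(\Pi_{j-1}-\Pi_j)u$ are therefore orthogonal, with $\sum_j\|x_j\|^2\le1$. Each has the form $\bigl((W_{j-1}\otimes I)y_j\bigr)\otimes u_{j+1}\otimes\dots\otimes u_n$ with $y_j$ orthogonal to the range of $U_j$. Hence $\ev{x_j}\rho\le\ev{y_j}{X_j}\le\tau\|x_j\|^2$, and
\[
\|\rho^{1/2}(I-\Pi_n)u\|\le\sqrt\tau\sum_j\|x_j\|\le\sqrt{\tau n}=\sqrt a/2 .
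\]
If $\ev u\rho\ge a$, it follows that $\ev u{\Pi_n\rho\Pi_n}\ge a/4$. In particular, we may return $\Phi=\varnothing$ if some $r_j$ is zero.

Otherwise, estimate $W_n^\dagger\rho W_n$ to accuracy $a/8$ by $\widehat X=\sum_s\mu_s\proj{e_s}$, written in an eigenbasis, and let $\Phi=\{W_ne_s\}_s$. Then $\sum_s\mu_s|\ip u{W_ne_s}|^2\ge a/8$. Since $\sum_s\mu_s\le1$, one of the squared overlaps is at least $a/8$.
\end{proof}

\subsection{The Schmidt Walk}
\begin{protocol}[Schmidt walk]\label{prot:walk}
Given a unit vector $\phi\in(\C^d)^{\otimes n}$, set $\phi_1=\phi$. For $j=1,\dots,n$:
\begin{enumerate}
\item Compute a Schmidt decomposition $\phi_j=\sum_s\sqrt{\lambda_s}\,e_s\otimes\chi_s$ between qudit $j$ and qudits $j+1,\dots,n$, with $\lambda_1\ge\lambda_2\ge\dots>0$. Set $v_j=e_1$.
\item With probability $1/3$, draw $s$ with probability $\lambda_s$ and set $\phi_{j+1}=\chi_s$. Otherwise draw independent uniform $\omega_s\in\{\pm1,\pm\mathrm i\}$ and set $\phi_{j+1}=\sum_s\omega_s\sqrt{\lambda_s}\,\chi_s$.
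\end{enumerate}
Output $v=v_1\otimes\dots\otimes v_n$.
\end{protocol}

Every $\phi_j$ is a unit vector, and $\phi_{n+1}$ is a phase. If $\phi$ is a matrix product state, bring it to right-canonical form. Then $\phi_j$ is specified by one vector in the bond space, and each step is a singular value decomposition of a matrix of polynomial size. So the walk runs in classical polynomial time.

The next lemma is the core of the paper. Note that the walk does not depend on $u$.

\begin{lemma}\label{lem:walk}
For every unit vector $\phi$ and every product state $u$, the output of Protocol~\ref{prot:walk} satisfies
\begin{equation}
\E\,e^{-\dist(u,v)/4}\ge|\ip u\phi|^4 .
\end{equation}
\end{lemma}
\begin{proof}
Let $f_j:=|\ip{u_j\otimes\dots\otimes u_n}{\phi_j}|^2$ and $p_j:=|\ip{u_j}{v_j}|^2$. Then $f_1=|\ip u\phi|^2$ and $f_{n+1}=1$. Condition on the first $j-1$ steps, which determine $f_j$ and $p_1,\dots,p_j$, and write $\E_j$ for the expectation over step $j$. We claim that
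\begin{equation}\label{eq:step}
f_j^2\le\frac{3+p_j^2}4\,\E_jf_{j+1}^2 .
\end{equation}

Put $t_s:=\sqrt{\lambda_s}\,\ip{u_{j+1}\otimes\dots\otimes u_n}{\chi_s}$ and $S:=\sum_s|t_s|^2$. In the first branch of step 2, the mean of $f_{j+1}^2$ is $\sum_s|t_s|^4/\lambda_s$. In the second branch, since $\E\,\omega_s=\E\,\omega_s^2=0$, it is
\[
\E\Bigl|\sum_s\omega_st_s\Bigr|^4=2S^2-\sum_s|t_s|^4 .
\]
We have $\lambda_1\le1$, and $\lambda_s\le1/2$ for $s\ge2$. Therefore
\begin{equation}\label{eq:gain}
\E_jf_{j+1}^2=\frac43S^2+\frac13\sum_s\Bigl(\frac1{\lambda_s}-2\Bigr)|t_s|^4\ge|t_1|^4+\frac43\bigl(S^2-|t_1|^4\bigr).
\end{equation}

Now put $c_s:=\ip{u_j}{e_s}$, so that $\sum_s|c_s|^2\le1$ and $|c_1|^2=p_j$. Expand $f_j=|\sum_sc_st_s|^2$ as a double sum, and apply Cauchy--Schwarz to all terms other than $(1,1)$. This gives
\[
f_j\le p_j|t_1|^2+\sqrt{1-p_j^2}\,\sqrt{S^2-|t_1|^4}.
\]
A second, weighted application of Cauchy--Schwarz yields
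\[
f_j^2\le\Bigl(p_j^2+\frac34(1-p_j^2)\Bigr)\Bigl(|t_1|^4+\frac43\bigl(S^2-|t_1|^4\bigr)\Bigr).
\]
Together with \eqref{eq:gain}, this proves \eqref{eq:step}.

By \eqref{eq:step}, the sequence $f_j^2\prod_{i<j}\frac{3+p_i^2}4$ is a submartingale. Comparing its first and last terms,
\[
|\ip u\phi|^4\le\E\prod_{i=1}^n\frac{3+p_i^2}4\le\E\prod_{i=1}^n\Bigl(1-\frac{1-p_i}4\Bigr)\le\E\,e^{-\dist(u,v)/4}.\qedhere
\]
\end{proof}

\begin{remark}
The walk needs no gap between Schmidt coefficients. If each computed decomposition is exact for a unit vector within distance $\xi$ of $\phi_j$, then $f_j^2$ changes by at most $4\xi$ and the final bound by at most $4n\xi$. Inverse-polynomial precision is therefore enough.
\end{remark}

\subsection{The List Decoding Algorithm}
We now sample from the walk and prune the samples.

\begin{parameterbox}
Set
\[
r_0:=4\log\frac{128}{a^2},\qquad
R:=\Bigl\lceil\log_2\frac{256\,e^{9r_0}}{a^2}\Bigr\rceil,\qquad
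r_1:=4\log\frac{4^{R+1}}a,\qquad
r:=(3\sqrt{r_0}+\sqrt{r_1})^2 .
\]
All four are $O(\log(1/a))$. The number of walks per state is
$T:=\bigl\lceil\frac{128}{a^2}\log\frac{4096\,n}{a^3\delta}\bigr\rceil$.
\end{parameterbox}

\begin{protocol}[List decoder]\label{prot:list}
Given $a,\delta$ and copies of $\rho$:
\begin{enumerate}
\item Compute $\Phi$ by Lemma~\ref{lem:mps}, with failure probability $\delta/4$.
\item Run Protocol~\ref{prot:walk} independently $T$ times on each $\phi\in\Phi$. Call the outputs candidates.
\item For each candidate $v$, estimate $\Tr(P_{v,R}\,\rho)$ to accuracy $a/16$, with total failure probability $\delta/4$. Discard $v$ if its estimate is below $13a/16$.
\item Output a maximal subset $\mathcal L$ of the remaining candidates with pairwise distances greater than $r_1$.
\end{enumerate}
\end{protocol}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Each step takes polynomial time. Assume that step 1 succeeds, and fix $\phi\in\Phi$. Call a product state $u$ \emph{heavy} for $\phi$ if $|\ip u\phi|^2\ge a/8$. For such $u$, Lemma~\ref{lem:walk} gives
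\begin{equation}\label{eq:hit}
\Pr[\dist(u,v)\le r_0]\ge\frac{a^2}{64}-e^{-r_0/4}=\frac{a^2}{128}.
\end{equation}
Take a maximal family of heavy states with pairwise distances greater than $4r_0$. The events in \eqref{eq:hit} are disjoint for its members, so there are at most $128/a^2$ of them. The probability that some member, for some $\phi$, has no candidate within distance $r_0$ is at most
\[
\frac{8n}a\cdot\frac{128}{a^2}\cdot e^{-Ta^2/128}\le\frac\delta4 .
\]
Assume that this does not happen and that the estimates in step 3 are accurate.

Let $\ev u\rho\ge a$. Then $u$ is heavy for some $\phi$. By maximality and the triangle inequality for $\sqrt{\dist}$, some candidate $v$ has $\dist(u,v)\le9r_0$. Lemma~\ref{lem:balls}(i) and the choice of $R$ give
\begin{equation}\label{eq:weight}
\Tr(P_{v,R}\,\rho)\ge\ev u\rho-a/8 .
\end{equation}
So $v$ survives step 3 and is within distance $r_1$ of a member of $\mathcal L$. That member is within distance $r$ of $u$.

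The list size is bounded by a Gram matrix argument, as in~\cite{BBK}. Every $v\in\mathcal L$ has $\Tr(P_{v,R}\,\rho)\ge3a/4$. Distinct $v,v'\in\mathcal L$ have $\|P_{v,R}P_{v',R}\|\le a/4$ by Lemma~\ref{lem:balls}(ii). The sum $\sum_vP_{v,R}$ has the same norm as the block matrix $(P_{v,R}P_{v',R})_{v,v'}$, so
\[
\frac{3a}4|\mathcal L|\le\Bigl\|\sum_{v\in\mathcal L}P_{v,R}\Bigr\|\le1+\frac a4|\mathcal L| .
\]
Hence $|\mathcal L|\le2/a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:errors}]
Run steps 1--3 with $a=\vep$ and return the candidate with the largest estimate, or any product state if there is none. If $\Fprod(\rho)<\vep$ there is nothing to prove. Otherwise apply \eqref{eq:weight} to an optimal $u$. The estimates cost a further $\vep/8$, so the output has $\Tr(P_{v,R}\,\rho)\ge\Fprod(\rho)-\vep/4$.
\end{proof}

\subsection{Optimality and Consequences}
\begin{remark}[Optimality]\label{rem:opt}
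A uniform mixture of $\lfloor1/a\rfloor$ basis states at pairwise distance greater than $4r$ requires a list of that size. For the radius, take $\rho=\proj{0^n}$ with $n\ge\log_2(1/a)$, and define $s$ by $(1-s)^n=a$. Then $\log(1/a)/(2n)\le s\le1/2$. All states $\bigotimes_i(\sqrt{1-s}\ket0\pm\sqrt s\ket1)$ have fidelity $a$. Taking the signs from a code of relative distance $1/4$ gives $2^{\Omega(n)}$ such states at pairwise distance at least $ns(1-s)\ge\frac14\log(1/a)$. Any radius below $\frac1{16}\log(1/a)$ thus forces an exponentially long list.
\end{remark}

\begin{corollary}[Mean estimation from quantum samples]\label{cor:mean}
Let $\alpha\in(0,1/2]$ and let $p=\alpha q+(1-\alpha)q'$ be a distribution on $\{0,1\}^n$, where $q$ is a product distribution with mean $\mu$ and $q'$ is arbitrary. From copies of $\sum_x\sqrt{p(x)}\ket x$, in time $\poly(n,1/\alpha,\log(1/\delta))$ and with probability at least $1-\delta$, we can find at most $2/\alpha$ vectors, one of which is within Euclidean distance $O(\sqrt{\log(1/\alpha)})$ of $\mu$.
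\end{corollary}
\begin{proof}
The product state $u=\sum_x\sqrt{q(x)}\ket x$ has fidelity at least $\alpha$ with the input. Apply Theorem~\ref{thm:list}, and for each $v\in\mathcal L$ output $\widehat\mu_i=|\ip1{v_i}|^2$. The trace distance bound $(\mu_i-\widehat\mu_i)^2\le1-|\ip{u_i}{v_i}|^2$ gives $\|\mu-\widehat\mu\|^2\le\dist(u,v)$.
\end{proof}

\begin{corollary}[Polynomial fidelity on most qudits]\label{cor:discard}
Fix $\theta\in(0,1/2]$ and suppose $\Fprod(\rho)\ge a$. In time $\poly(n,d,1/a,\log(1/\delta))$ and with probability at least $1-\delta$, we can find a set $A$ of at most $\theta n+O(\log(1/a))$ qudits and a product state whose fidelity with $\Tr_A\rho$ is at least $a^{O(\log(1/\theta))}$.
\end{corollary}
\begin{proof}
Take $v\in\mathcal L$ and a uniformly random set $A$ of size $\min\{n,\lceil\theta n\rceil+R\}$. It contains any given set of at most $R$ qudits with probability at least $\theta^R$. The fidelity of $\bigotimes_{i\notin A}v_i$ with $\Tr_A\rho$ is the probability that all failed tests lie in $A$, so its mean is at least $\nu:=\frac34a\theta^R$. It is therefore at least $\nu/2$ with probability at least $\nu/2$. Sample $O(\nu^{-1}\log(1/\delta))$ sets, estimate their fidelities to accuracy $\nu/8$, and keep the best.
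\end{proof}

\section{A Weak Agnostic Learner}
Throughout this section we assume $\Fprod(\rho)\ge a$.

\subsection{Reduction to Logarithmically Many Registers}
Fix a product state $v$ and choose local bases in which $v_i=\ket0$. Let $\mathcal K_v:=\bigoplus_iv_i^\perp$, with basis $\ket{i,c}$ for $1\le i\le n$ and $1\le c\le d-1$. For $0\le m\le n$, define a partial isometry $J_m:(\C^d)^{\otimes n}\to\mathcal K_v^{\otimes m}$ as follows. It sends the string whose nonzero symbols are $c_1,\dots,c_m$, at positions $i_1<\dots<i_m$, to
\[
\frac1{\sqrt{m!}}\sum_{\pi\in S_m}\ket{i_{\pi(1)},c_{\pi(1)}}\otimes\dots\otimes\ket{i_{\pi(m)},c_{\pi(m)}},
\]
and it annihilates strings of any other weight. Its range consists of symmetric tensors.

The operator $\rho_m:=J_m\rho J_m^\dagger$ is preparable with $\poly(n,d)$ gates, in the manner of~\cite{AL97}. Measure the weight, and on outcome $m$ reversibly rewrite the string as a sorted list. Then apply a uniform superposition of permutations, and uncompute the permutation from the order of the distinct positions.

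For $z=(z_1,\dots,z_n)\in\mathcal K_v$, let $w(z)$ be the normalization of $\bigotimes_i(v_i+z_i)$, and put
\begin{equation}\label{eq:h}
h(z):=\rho^{1/2}\bigotimes_{i=1}^n(v_i+z_i)=\sum_{m=0}^n\frac1{\sqrt{m!}}\,\rho^{1/2}J_m^\dagger z^{\otimes m}.
\end{equation}
Since $\prod_i(1+\|z_i\|^2)\le e^{\|z\|^2}$, we have
\begin{equation}\label{eq:norm}
e^{-\|z\|^2}\|h(z)\|^2\le\ev{w(z)}\rho\le1 .
\end{equation}

\begin{parameterbox}
With $r=O(\log(1/a))$ the radius of the list decoder, set
\[
\beta:=\frac a2e^{-8r},\qquad M:=\min\{n,\lfloor\log_2(1/\beta)\rfloor\},\qquad D:=\min\{nd,\,8M^2/\beta\}.
\]
Then $\beta=a^{O(1)}$, $M=O(\log(1/a))$, $1\le M\le D$, and $\log D=O(L)$.
\end{parameterbox}

A \emph{reduced instance} is a triple $(v,m,E)$ with $0\le m\le M$ and $E\subseteq\mathcal K_v$ a nonzero subspace of dimension at most $D$. Its \emph{operator} is $X:=\Pi_E^{\otimes m}\rho_m\Pi_E^{\otimes m}$, viewed on $E^{\otimes m}$. This operator is preparable with $\poly(n,d)$ gates.

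\begin{lemma}\label{lem:reduce}
In time $\poly(n,d,1/a,\log(1/\delta))$ and with probability at least $1-\delta$, we can find $O(M/a)$ reduced instances, one of which has $\Fprod(X)\ge\beta/4$.
\end{lemma}
\begin{proof}
Compute $\mathcal L$ by Theorem~\ref{thm:list}. For each $v\in\mathcal L$ and $1\le m\le M$, obtain $E$ by applying Fact~\ref{fact:tomo}(ii) with $\tau=\beta/(4M^2)$ to the one-register marginal of $\rho_m$. If the result is zero, or if $m=0$, let $E$ be any line. Split the failure probability among these calls, and assume that all succeed. Choose $u$ with $\ev u\rho\ge a$ and $v\in\mathcal L$ with $\dist(u,v)\le r$.

\emph{A short vector on which $h$ is large.} Up to a phase, $u_i=\sqrt{p_i}\,v_i+\sqrt{1-p_i}\,e_i$ with $e_i\perp v_i$ a unit vector. If $p_i\ge1/2$, then $u_i=\sqrt{p_i}(v_i+z_i)$ with $\|z_i\|^2\le2(1-p_i)$. If $p_i<1/2$, then $u_i$ is a combination of $v_i+e_i$ and $v_i-e_i$ whose coefficients have absolute values summing to $\sqrt{1-p_i}\le1$, and again $\|e_i\|^2\le2(1-p_i)$. Expanding $u$ and using the triangle inequality gives $z$ with
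\[
\|h(z)\|^2\ge a,\qquad\|z\|^2\le2r .
\]

\emph{A single degree.} Write $z=\|z\|y$ with $y$ a unit vector, and let $Q_m:=\ev{y^{\otimes m}}{\rho_m}$. By \eqref{eq:h} and Cauchy--Schwarz,
\[
a\le\Bigl(\sum_m\frac{4^m\|z\|^{2m}}{m!}\Bigr)\Bigl(\sum_m4^{-m}Q_m\Bigr)\le2e^{8r}\max_m2^{-m}Q_m .
\]
So some $m\le n$ has $Q_m\ge2^m\beta$. As $Q_m\le1$, this forces $m\le M$. If $m=0$ we are done.

\emph{Spectral projection.} For $m\ge1$, write
\[
y^{\otimes m}-(\Pi_Ey)^{\otimes m}=\sum_{j=1}^m(\Pi_Ey)^{\otimes(j-1)}\otimes(I-\Pi_E)y\otimes y^{\otimes(m-j)}.
\]
All one-register marginals of $\rho_m$ coincide, so $\rho_m^{1/2}$ maps each summand to a vector of norm at most $\sqrt\tau$. Hence $\|\rho_m^{1/2}(\Pi_Ey)^{\otimes m}\|\ge\sqrt\beta-M\sqrt\tau=\sqrt\beta/2$. Normalizing $\Pi_Ey$ can only increase this.
\end{proof}

\subsection{Random Rounding}
A fidelity as small as $a^{\Theta(L)}$ cannot in general be checked with polynomially many copies. We therefore show that a single random vector is usually good, by bounding the mean of the logarithm. We use the standard fact that $\log\|g(\zeta)\|^2$ is subharmonic whenever $g$ is a vector-valued holomorphic function.

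\begin{lemma}\label{lem:random}
Let $(v,m,E)$ be a reduced instance with $X\ne0$. Let $y$ be a Haar-random unit vector in $E$, and let $w=w(2y)$. Then
\[
\E\log\frac1{\ev w\rho}\le3\Bigl(4+\log\frac1{\Tr X}+m+3m\log D\Bigr).
\]
\end{lemma}
\begin{proof}
Put $Q(y):=\ev{y^{\otimes m}}X$. The operator $X$ is supported on the symmetric subspace, so $\E\,Q(y)\ge D^{-m}\Tr X$. Fix a unit vector $e\in E$ with $Q(e)\ge D^{-m}\Tr X$, and write $y=y_0e+y'$ with $y'\perp e$. The law of $y$ is unchanged when $y'$ is multiplied by a phase. The sub-mean value inequality for $\zeta\mapsto\log Q(y_0e+\zeta y')$ therefore gives
\begin{equation}\label{eq:mahler}
\E\log Q(y)\ge\log Q(e)+m\,\E\log|y_0|^2\ge\log\Tr X-m-2m\log D .
\end{equation}
Here we used $\E\log|y_0|^2=-\sum_{j=1}^{\dim E-1}1/j\ge-1-\log D$.

Now fix $y$ with $Q(y)>0$, and let $G(\zeta):=4-\log\|h(\zeta y)\|^2$. This function is superharmonic, and it is nonnegative for $|\zeta|\le2$ by \eqref{eq:norm}. By \eqref{eq:h} and Parseval's identity, the mean of $\|h(\zeta y)\|^2$ on the unit circle is at least $Q(y)/m!$. So some $\zeta_0$ with $|\zeta_0|=1$ has $G(\zeta_0)\le4+\log(m!/Q(y))$. The Poisson kernel of the disc of radius $2$ at $\zeta_0$ is at least $1/3$, and thus
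\[
\E_{|\zeta|=2}\,G(\zeta)\le3G(\zeta_0)\le3\bigl(4+m\log D-\log Q(y)\bigr).
\]
For $|\zeta|=2$, \eqref{eq:norm} gives $-\log\ev{w(\zeta y)}\rho\le G(\zeta)$, and $\zeta y$ has the same law as $2y$. Average over $y$ and apply \eqref{eq:mahler}.
\end{proof}

\subsection{Sequential Rounding}
Random rounding loses a power of $D$ on every register. The next procedure does so on only a few.

\begin{protocol}[Sequential rounding]\label{prot:seq}
Given an integer $k\ge2$ and an explicit positive operator $Y_0$ on $E^{\otimes m}$, do the following for $j=1,\dots,m$.
\begin{enumerate}
\item Let $\Gamma$ be the marginal of $Y_{j-1}/\Tr Y_{j-1}$ on its first register. Split $E=E^{\mathrm{hi}}\oplus E^{\mathrm{lo}}$ according to whether the eigenvalues of $\Gamma$ exceed $1/k$.
\item Pick one of the two subspaces by a fair coin, and draw a Haar-random unit vector $y_j$ in it. Set $Y_j=(\bra{y_j}\otimes I)Y_{j-1}(\ket{y_j}\otimes I)$.
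\end{enumerate}
Abort if $Y_{j-1}$ or the chosen subspace is zero. Otherwise output $y_1,\dots,y_m$.
\end{protocol}

\begin{lemma}\label{lem:seq}
Suppose $\dim E\le D$, $\Tr Y_0\le1$ and $\Fprod(Y_0)\ge f>0$. With probability at least $(8e^k)^{-m}$, the output of Protocol~\ref{prot:seq} satisfies
\[
\ev{y_1\otimes\dots\otimes y_m}{Y_0}\ge f\,8^{-m}D^{-\log(24^m/f)/\log k}.
\]
\end{lemma}
\begin{proof}
Write $F_j=\Fprod(Y_j)$ and $T_j=\Tr Y_j$. We show that, given any history with $F_{j-1}>0$, at least one of the following holds with probability at least $e^{-k}/8$:
\begin{align}
&F_j\ge F_{j-1}/4;\label{eq:cheap}\\
&F_j\ge F_{j-1}/(8D)\quad\text{and}\quad F_j/T_j\ge(k/24)\,F_{j-1}/T_{j-1}.\label{eq:costly}
\end{align}
Let $x\otimes x'$ attain $F_{j-1}$, with $x$ on the first register. As in the marginal dominance lemma of~\cite{BHN}, $x$ is a top eigenvector of $(I\otimes\bra{x'})Y_{j-1}(I\otimes\ket{x'})$, so this operator is at least $F_{j-1}\proj x$. Thus
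\begin{equation}\label{eq:update}
F_j\ge F_{j-1}|\ip{y_j}x|^2,\qquad T_j=T_{j-1}\ev{y_j}\Gamma\le T_{j-1}.
\end{equation}
One of the two subspaces carries at least half of the squared norm of $x$, and the coin selects it with probability $1/2$. Let $\hat x$ be the normalized projection of $x$ onto it.

Suppose this subspace is $E^{\mathrm{hi}}$. Its dimension is less than $k$, so $|\ip{y_j}{\hat x}|^2\ge1/2$ with probability $2^{1-\dim E^{\mathrm{hi}}}\ge2^{-k}$. Then \eqref{eq:cheap} holds.

Suppose it is $E^{\mathrm{lo}}$. Write $y_j=g/\|g\|$, where $g=g_0\hat x+g'$ is a standard complex Gaussian vector in $E^{\mathrm{lo}}$ and $g'\perp\hat x$. We have $k\le|g_0|^2\le2k$ with probability at least $e^{-k}/2$. Independently, by Markov's inequality, both $\ev{g'}\Gamma\le4$ and $\|g'\|^2\le4D$ hold with probability at least $1/2$. On these events, using $\ev{\hat x}\Gamma\le1/k$,
\[
|\ip gx|^2\ge\frac k2,\qquad\ev g\Gamma\le\frac{2|g_0|^2}k+8\le12,\qquad\|g\|^2\le2k+4D\le4kD .
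\]
With \eqref{eq:update}, these give \eqref{eq:costly}.

So with probability at least $(8e^k)^{-m}$, every step satisfies \eqref{eq:cheap} or \eqref{eq:costly}. Let $t$ be the number of steps that do not satisfy \eqref{eq:cheap}. In each of the other steps the ratio $F_j/T_j$ drops by a factor of at most $4$. Since $Y_m$ is a scalar,
\[
1=F_m/T_m\ge f\,k^t\,24^{-m},
\]
so $t\le\log(24^m/f)/\log k$. Finally, $Y_m=F_m\ge f\,8^{-m}D^{-t}$.
\end{proof}

Polarization turns these vectors back into a state of the original qudits.

\begin{lemma}\label{lem:polar}
Given $v$ and unit vectors $y_1,\dots,y_m\in\mathcal K_v$ with $m\le n$, we can list at most $(n+1)2^m$ product states, one of which has fidelity with $\rho$ at least $e^{-2m}\ev{y_1\otimes\dots\otimes y_m}{\rho_m}$.
\end{lemma}
\begin{proof}
For $m=0$ take $v$. Otherwise list the states $w(z)$ with $z=\zeta m^{-1/2}\sum_j\sigma_jy_j$, where $\zeta^{n+1}=1$ and $\sigma\in\{\pm1\}^m$. In the following uniform average, the root of unity selects degree $m$ in \eqref{eq:h}, and the signs select the terms that contain each $y_j$ once:
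\[
\E\bigl[\zeta^{-m}\sigma_1\cdots\sigma_m\,h(z)\bigr]=\sqrt{\frac{m!}{m^m}}\;\rho^{1/2}J_m^\dagger(y_1\otimes\dots\otimes y_m).
\]
Some listed $z$ has $\|h(z)\|$ at least the norm of the right-hand side. The claim follows from $m!/m^m\ge e^{-m}$, $\|z\|^2\le m$ and \eqref{eq:norm}.
\end{proof}

\subsection{The Learning Algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:proper}]
\emph{Part (i).} Compute the reduced instances of Lemma~\ref{lem:reduce}. Estimate each $\Tr X$ to accuracy $\beta/16$, and keep the instance with the largest estimate. Allow these steps total failure probability $1/20$. Since $\Tr X\ge\Fprod(X)$, the instance kept has $\Tr X\ge\beta/8$. Output the state $w$ of Lemma~\ref{lem:random}. The random variable $-\log\ev w\rho$ is nonnegative, and its mean is
\[
O\bigl(\log(1/\beta)+M+M\log D\bigr)=O\bigl(L\log(1/a)\bigr).
\]
By Markov's inequality it exceeds $20$ times this bound with probability at most $1/20$. All steps take polynomial time.

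\emph{Part (ii).} Set
\[
b_0:=\beta\,8^{-M-1}D^{-\log(8\cdot24^M/\beta)/\log k}=a^{O(1+L/\log k)}.
\]
Compute the reduced instances, and process each of them as follows.
\begin{enumerate}
\item Use Fact~\ref{fact:tomo}(i) to find $\widehat X$ with $\|\widehat X-X\|\le b_0/2$.
\item Run Protocol~\ref{prot:seq} on $\widehat X$ independently $\lceil(8e^k)^M\log(4/\delta)\rceil$ times. Keep the output, if any, with the largest value on $\widehat X$.
\item Apply Lemma~\ref{lem:polar} to this output. Estimate the fidelities of the resulting states with $\rho$ to accuracy $e^{-2M}b_0/8$.
\end{enumerate}
Return the state with the largest estimate over all instances. Allow total failure probability $\delta/4$ for each of the reduction, step 1 and step 3.

One instance has $\Fprod(\widehat X)\ge\beta/4-b_0/2\ge\beta/8$. For this instance, Lemma~\ref{lem:seq} shows that step 2 finds vectors of value at least $b_0$ on $\widehat X$, except with probability $\delta/4$. They lie in $E$, so their value on $\rho_m$ is at least $b_0/2$. Lemma~\ref{lem:polar} then lists a product state of fidelity at least $e^{-2M}b_0/2$. The returned state therefore has fidelity at least
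\[
e^{-2M}b_0/4=a^{O(1+L/\log k)}.
\]
The running time is polynomial in $n$, $d$, $\log(1/\delta)$, $1/b_0$, $D^M$ and $e^{kM}$. Each of the last three is at most $(1/a)^{O(k+L)}$.
\end{proof}

\end{document}
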